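# Deep Operator-Valued Random Fourier Features: $d+1$ Frequencies Give Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator-valued Random Fourier Features (ORFF) turn a shift-invariant matrix-valued kernel into a linear model, whose accuracy improves only as more frequencies are drawn. We show that composition removes this need. On $\mathbb R^d$, $d\ge2$, draw $D\ge d+1$ frequencies once, and attach four fixed invertible layers to each feature. Almost surely, if the approximate kernel is invertible on the diagonal, stacks of these finitely many layers approximate every $C^s$ flow, $s\ge1$, to accuracy $\varepsilon$ with depth $\varepsilon^{-d/s+o(1)}$. The kernel selects one of three classes of flows: unconstrained, volume-preserving or Hamiltonian. The networks satisfy the corresponding constraint exactly. No finite set of layers has a better exponent, and $d$ frequencies never suffice. On an arbitrary compact set, the optimal depth is the covering number at scale $\varepsilon^{1/s}$, up to a factor $\varepsilon^{-o(1)}$. This is a Solovay–Kitaev theorem with sharp exponent for groups of diffeomorphisms. It yields the minimax exponent in regression with a number of frequencies that does not grow with the sample size.

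## 1 Introduction

Velocity fields, deformations and transition maps of dynamical systems are vector-valued functions whose coordinates are tied together, often by a conservation law. Operator-valued kernels (Micchelli and Pontil, 2005; Carmeli et al., 2010) build such couplings into the model. To make them affordable, Brault, d'Alché-Buc and Heinonen (2016) extended the Random Fourier Features of Rahimi and Recht (2007) to these kernels. They treated the decomposable, curl-free and divergence-free kernels and proved uniform convergence as the number $D$ of frequencies grows. They observed that their bounds are too large to guide the choice of $D$, and they closed by suggesting that ORFF models be stacked into deep architectures.

Later work sharpened the analysis of the shallow model, both for kernel approximation (Minh, 2016; Chamakh et al., 2020) and for learning (Lanthaler and Nelsen, 2023; Nguyen and Mücke, 2026). In all these results $D$ grows with the accuracy, as it must for a linear model. Here we ask how many frequencies a *deep* ORFF model needs, and how much depth it costs to use so few.

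Control theory shows that finitely many vector fields can be universal. Cuchiero et al. (2020) interpolate any finite data set with five fields, and point to quantitative estimates as a question of interest. Agrachev and Sarychev (2020) approximate diffeomorphisms with finitely many fields, and Cai (2023) does so with a finite vocabulary of maps. Related density theorems concern gradient fields (Beauchard and Pozzoli, 2024), Hamiltonian shears (Berger and Turaev, 2022) and translates of a divergence-free field on tori (Agrachev and Kazandjian, 2026). These theorems are qualitative. Rates are available when the inner weights of the layers are trained (Rouhvarzi and Kratsios, 2025; Geshkovski and Ruiz-Balet, 2026), and Cheng et al. (2026) study the minimal flow time. To our knowledge, the optimal exponent was not known to be attainable with a fixed finite family of smooth fields. The obstacle is that such a family reaches fine scales through long Lie brackets, whose direct implementation has exponential cost.

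Our contributions are the following: (1) we determine, up to a factor $\varepsilon^{-o(1)}$, the depth that a finite alphabet of ORFF layers needs to approximate $C^s$ flows on any compact set; (2) we do so for every kernel in the framework of Brault et al. with equal input and output dimensions, under two conditions on the sample that are also necessary; (3) we deduce the minimax exponent for regression, and nearly linear depth for fitting $N$ separated points.

Section 1.2 recalls ORFFs. Section 2 defines the networks and identifies the geometry they preserve. Section 3 states the main theorem, and Section 4 applies it to learning. Proofs are given in the appendices.

### 1.1 Notations

Throughout, $d\ge2$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $B_R$ for the closed ball of radius $R$ about $0$, and $E_k(x)=e^{\mathrm i\langle k,x\rangle}$. The least number of balls of radius $h$ covering $Q$ is $\mathcal N(Q,h)$.

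The norm $\|\cdot\|_{C^r}$ bounds the derivatives of order at most $r$ on $\mathbb R^d$. For target classes, $C^s$ is the Hölder space of functions with bounded derivatives up to order $\lceil s\rceil-1$, the highest being $(s-\lceil s\rceil+1)$-Hölder. Thus $s=1$ means bounded and Lipschitz.

The time-$t$ flow of a vector field $Y$ is $\exp(tY)$. The Lie bracket is $[X,Y]=(\nabla Y)X-(\nabla X)Y$. The pull-back of $Y$ by a diffeomorphism $S$ is $S^*Y=(\nabla S)^{-1}\,Y\circ S$. The letters $c,C$ denote positive constants that may change from line to line.

### 1.2 Background

**Operator-valued Random Fourier Features.** As in Brault et al. (2016), we consider kernels
$$K(x,z)=\mathbb E_{\omega\sim\mu}\big[\cos\langle x-z,\omega\rangle\,A(\omega)\big].$$
Here $\mu$ has a density on $\mathbb R^d$, and $A(\omega)=B(\omega)B(\omega)^*$ is a nonzero real positive semi-definite $d\times d$ matrix, measurable in $\omega$. Draw $\omega_1,\dots,\omega_D$ independently from $\mu$. The *features* are the vector fields
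$$x\mapsto\cos\langle x,\omega_j\rangle\,b,\qquad x\mapsto\sin\langle x,\omega_j\rangle\,b,$$
where $b$ is a column of $B(\omega_j)/\sqrt D$. Their span is the shallow model $\tilde\Phi(x)^*\theta$. On the diagonal, the approximate kernel $\tilde K(x,z)=\tilde\Phi(x)^*\tilde\Phi(z)$ equals
$$\tilde K_0=\frac1D\sum_{j=1}^D A(\omega_j).$$
This matrix is invertible exactly when the spaces $V_j=\operatorname{Im}A(\omega_j)$ span $\mathbb R^d$.

**Three geometries.** We use three Lie algebras $\mathfrak g$ of vector fields. For $k\ne0$, we let $\mathfrak g(k)$ be the set of $w\in\mathbb R^d$ such that $w\cos\langle k,x\rangle\in\mathfrak g$.

| $\mathfrak g$ | Fields | $\mathfrak g(k)$ | Invariant of the flows |
|---|---|---|---|
| $\mathfrak g_{\rm all}$ | all | $\mathbb R^d$ | none |
| $\mathfrak g_{\rm div}$ | divergence-free | $k^\perp$ | volume form |
| $\mathfrak g_P$ | $P\nabla H$, for a fixed invertible antisymmetric $P$ | $\mathbb R\,Pk$ | symplectic form $\langle P^{-1}\cdot,\cdot\rangle$ |

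For fields that are not smooth, the constraints are understood in the sense of distributions. When $d=2$, the last two algebras coincide.

## 2 Deep Operator-valued Random Fourier Features

### 2.1 Construction of the networks

**Definition 1 (Deep ORFF network).** The *alphabet* is the finite set of diffeomorphisms
$$\mathcal A=\big\{\exp(cX):\ X\text{ a feature},\ c\in\{\pm1,\pm\sqrt2\}\big\}.$$
A *network of depth $L$* is a composition of $L$ elements of $\mathcal A$.

Each layer has the one-neuron residual form $x\mapsto x+g(\langle x,\omega_j\rangle)\,b$ for a scalar function $g$. If $b\perp\omega_j$, as for the divergence-free kernel, the layer is simply $x\mapsto x+cX(x)$. There are no extra hidden coordinates and no real trainable weights. Only the sequence of layers is chosen.

### 2.2 The geometry selected by the kernel

Let $\mathfrak l$ be the Lie algebra generated by the features.

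**Proposition 2.** *Let $D\ge d+1$. Almost surely, if $\tilde K_0$ is invertible, one of the three algebras $\mathfrak g$ has the following properties: $\mathfrak l\subset\mathfrak g$, and $\mathfrak l$ contains $w\cos\langle\omega_j,x\rangle$ and $w\sin\langle\omega_j,x\rangle$ for all $j$ and all $w\in\mathfrak g(\omega_j)$. This algebra is*

1. *$\mathfrak g_{\rm all}$, if $A(\omega_j)\omega_j\ne0$ for some $j$;*
2. *$\mathfrak g_P$, if some invertible antisymmetric $P$ satisfies $V_j=\mathbb R\,P\omega_j$ for all $j$;*
3. *$\mathfrak g_{\rm div}$ otherwise.*

The proof is in Appendix B. It uses bracket computations of the kind found in the density theorems cited above, and parallels the classification of groups generated by transvections (McLaughlin, 1967).

## 3 Uniform error bound for deep ORFF approximation

Let $\mathcal F^s_M(\mathfrak g)$ be the set of time-one flows of continuous time-dependent fields $(f_t)_{t\in[0,1]}$ with $f_t\in\mathfrak g$ and $\|f_t\|_{C^s}\le M$. For a compact set $Q$, let $L(Q,\varepsilon)$ be the least $L$ such that every $\varphi\in\mathcal F^s_M(\mathfrak g)$ admits a network $F$ of depth at most $L$ with $\sup_Q|F-\varphi|\le\varepsilon$.

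Our estimate of $L(Q,\varepsilon)$ has four ingredients.

(i) Commutators correct rounding errors, as in the Solovay–Kitaev theorem (Dawson and Nielsen, 2006). Hence the finite alphabet simulates real weights.

(ii) Conjugation by a strong shear produces a high harmonic at polynomial cost. Hence smooth flows need only depth $\varepsilon^{-o(1)}$.

(iii) A smooth deformation of a ball of radius $h\ge\varepsilon^C$ also needs only depth $\varepsilon^{-o(1)}$. This is the central step. A volume-preserving map cannot magnify a small ball, so we magnify thin slabs and intersect them by brackets.

(iv) A multiscale version of the fragmentation argument of Banyaga (1978) writes the target as a product of such local deformations.

**Theorem 3.** *Let $D\ge d+1$. Almost surely, if $\tilde K_0$ is invertible, the following holds with the algebra $\mathfrak g$ of Proposition 2. For all $s\ge1$ and $M,R,\eta>0$ there are $c,C,\varepsilon_0>0$ such that, for every nonempty compact $Q\subset B_R$ and every $0<\varepsilon\le\varepsilon_0$,*
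$$c\,\mathcal N(Q,\varepsilon^{1/s})\ \le\ L(Q,\varepsilon)\ \le\ C\,\varepsilon^{-\eta}\,\mathcal N(Q,\varepsilon^{1/s}).$$
*In particular, $L(B_R,\varepsilon)=\varepsilon^{-d/s+o(1)}$. The lower bound holds for any finite set of maps in place of $\mathcal A$.*

The proof is in Appendix C. The constants may depend on the sample, but one sample serves all $s$, $Q$ and $\varepsilon$.

Both hypotheses are necessary, even for approximation without a rate. If $D\le d$, there is $a\ne0$ with $\langle\omega_j,a\rangle\in2\pi\mathbb Z$ for all $j$. Every network then satisfies $F(x+a)=F(x)+a$, so networks cannot approximate a flow that moves $0$ and fixes $a$. If $\tilde K_0$ is singular, then $F(x)-x$ always lies in the proper subspace $\operatorname{Im}\tilde K_0$. Thus, almost surely, a deep ORFF model that is universal in one of the three geometries attains the optimal exponent.

### 3.1 Application to some operator-valued kernels

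For each kernel below, $\tilde K_0$ is almost surely invertible when $D=d+1$.

i) *Decomposable kernel:* $A(\omega)=A$ with $A$ invertible gives $\mathfrak g_{\rm all}$.

ii) *Curl-free kernel:* $A(\omega)=\omega\omega^*$ also gives $\mathfrak g_{\rm all}$. The shallow model contains only gradients, but its $8(d+1)$ layers approximate all $C^s$ flows with the optimal exponent.

iii) *Divergence-free kernel:* $A(\omega)=|\omega|^2I-\omega\omega^*$ gives $\mathfrak g_{\rm div}$, and every network preserves volume exactly. In the plane, the alphabet can be taken to be $24$ sinusoidal shears.

iv) *Symplectic kernel* (Boffi et al., 2022): $A(\omega)=J\omega\omega^*J^*$, with $J$ the standard symplectic matrix, gives $\mathfrak g_J$. Every network is exactly symplectic.

For any other kernel with $K(x,x)$ invertible, the law of large numbers makes $\tilde K_0$ invertible for all large $D$, almost surely.

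## 4 Learning with deep ORFF

### 4.1 Regression

Suppose that $y_i=\varphi(x_i)+\zeta_i$ for $i\le N$, where $\varphi\in\mathcal F^s_M(\mathfrak g)$. The $x_i$ are i.i.d. with law $\rho$ on $Q\subset B_R$, and the $\zeta_i$ are standard Gaussian vectors, independent of each other and of the inputs.

**Corollary 4.** *In the setting of Theorem 3, assume that $\mathcal N(Q,h)\le Ch^{-k}$ for $h\le1$. For every $\eta>0$, least squares over a suitable finite set of networks gives an estimator with*
$$\mathbb E\|\hat F-\varphi\|_{L^2(\rho)}^2\le C_\eta\,N^{-\frac{2s}{2s+k}+\eta}.$$
*For uniform $\rho$ on a ball, where $k=d$, no estimator improves the exponent $2s/(2s+d)$.*

This includes ordinary multi-task regression. Given a $C^s$ function $f:\mathbb R^k\to\mathbb R^{d-k}$, the divergence-free field $(x,y)\mapsto(0,f(x))$ carries $(x,0)$ to $(x,f(x))$. Taking $Q=[0,1]^k\times\{0\}$, the kernels i)–iii) approximate $f$ with depth $\varepsilon^{-k/s-\eta}$ and learn it with the exponent $2s/(2s+k)$.

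### 4.2 Fitting a finite data set

The next result is a quantitative, approximate form of the universal interpolation property of Cuchiero et al. (2020). It assumes no smoothness of the labels.

**Corollary 5.** *In the setting of Theorem 3, fix $R,\kappa,q,\eta>0$. Let $x_1,\dots,x_N$ and $y_1,\dots,y_N$ be two $N^{-\kappa}$-separated families in $B_R$. For $N$ large enough, depending only on the alphabet and these four parameters, a network of depth at most $N^{1+\eta}$ satisfies $|F(x_i)-y_i|\le N^{-q}$ for all $i$. If $q>\kappa$, some ordering of the $y_i$ requires depth $cN\log N$.*

Both corollaries are proved in Appendix D.

## 5 Conclusion

Stacking ORFF layers makes the number of frequencies independent of the accuracy. For the standard kernels the exact threshold is $d+1$, and working at this threshold costs nothing in the exponent. The results concern approximation and statistics. The constants are not explicit, and we do not give an efficient training algorithm. It remains open whether the factor $\varepsilon^{-\eta}$ can be replaced by a power of $\log(1/\varepsilon)$, and how the constants grow with $d$.

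## Appendix A. Reminder on flows and product formulas

Write $\partial_Y$ for the derivative along $Y$. Iterating the fundamental theorem of calculus shows that the time-one flow $\varphi$ of a path $(Y_t)$ satisfies
$$\Big\|\varphi-\mathrm{id}-\sum_{j=1}^p\int_{0<t_1<\dots<t_j<1}\partial_{Y_{t_1}}\cdots\partial_{Y_{t_j}}\mathrm{id}\,dt\Big\|_\infty\le C_p\Big(\int_0^1\|Y_t\|_{C^p}\,dt\Big)^{p+1}.\tag{1}$$
Hence an identity between products of exponentials that holds formally up to degree $p$ holds for flows, with an error of order $p+1$.

**Lemma 6.** *Let $\mathfrak n=\mathfrak n_1\oplus\dots\oplus\mathfrak n_p$ be a finite-dimensional graded Lie algebra generated by finitely many $X_i\in\mathfrak n_1$, with the Baker–Campbell–Hausdorff group law. For each $i$ and $a\in\mathbb R$, let $g_i(a)\in\mathfrak n$ have first component $aX_i$ and other components of norm at most $C_0$. Then every element of a bounded set $\Sigma\subset\mathfrak n$ is a product of at most $C$ elements $g_i(a)^{\pm1}$ with $|a|\le C$. The constant depends only on $\mathfrak n$, the $X_i$, $C_0$ and $\Sigma$.*

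*Proof.* The space $\mathfrak n_j$ is spanned by nested brackets of $j$ generators. The nested group commutator of $g_{i_1}(a),g_{i_2}(1),\dots,g_{i_j}(1)$ vanishes in degrees below $j$. In degree $j$ it is $a$ times the corresponding bracket. So if a bounded element vanishes below degree $j$, multiplying it by boundedly many such commutators removes its component of degree $j$ and keeps it bounded. Do this for $j=1,\dots,p$. ∎

We need two classical consequences of (1).

**Product formulas** (see Suzuki, 1991; Childs and Wiebe, 2013). Let $m\ge2$, $\Lambda\ge1$ and $\|Y_i\|_{C^{p+1}}\le\Lambda$. Let $Z$ be $Y_1+\dots+Y_m$ or $[Y_1,Y_2]$. For $|\tau|\le1$ there is a composition $G$ of at most $m^C$ flows $\exp(tY_i)$, each with $|t|\le m^C|\tau|^{1/2}$, such that
$$\|G-\exp(\tau Z)\|_\infty\le(m\Lambda)^C|\tau|^{(p+1)/2},\qquad C=C(p,d).\tag{2}$$
Indeed, Lemma 6 in the free nilpotent algebra on two generators $a,b$ writes $e^{a+b}$ and $e^{\pm[a,b]}$ as finite products of exponentials of multiples of $a$ and $b$. For a sum of $m$ terms, iterate the first formula along a binary tree of depth $\lceil\log_2m\rceil$. Then apply (1).

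**Magnus expansion** (Magnus, 1954). Let $(Y_t)$ be bounded in every $C^r$. Its flow over a time interval of length $\tau\le1$ is uniformly within $O(\tau^{p+1})$ of $\exp(Z)$. Here $Z$ is a finite sum of integrals of iterated brackets of the $Y_t$, and $\|Z\|_{C^r}=O(\tau)$ for every $r$.

## Appendix B. Proof of Proposition 2

### B.1 Generic frequencies

Put $k_n=\sum_jn_j\omega_j$ for $n\in\mathbb Z^D$, and let $\mathbf e_i$ be the standard basis of $\mathbb Z^D$. Choose unit vectors $v_j\in V_j$ and $u_j\in\omega_j^\perp$ as measurable functions of $\omega_j$. We require $u_j=v_j$ if $V_j\subset\omega_j^\perp$, and $\langle v_j,\omega_j\rangle\ne0$ otherwise. Let $\nu\in\mathbb R^{d+1}$ be a unit vector with $\sum_{j\le d+1}\nu_j\omega_j=0$.

Almost surely, any $d$ of the frequencies are linearly independent, $\langle v_i,\omega_j\rangle\ne0$ for $i\ne j$, and for some $c>0$,
$$|\langle u_i,k_n\rangle|\ge c|n|^{-D-1}\quad(n\in\mathbb Z^D\setminus\mathbb Z\mathbf e_i),\tag{3}$$
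$$|\langle\nu,m\rangle|\ge c|m|^{-D-1}\quad(m\in\mathbb Z^{d+1}\setminus\{0\}).\tag{4}$$
To see this, note that $(\langle u_i,\omega_j\rangle)_{j\ne i}$ has a density given $\omega_i$. Also, $\nu$ is proportional to $(a,-1)$, where $a\in\mathbb R^d$ has a density. Both inequalities hold for Lebesgue-almost every such vector, by the Borel–Cantelli lemma. From now on we fix a sample with these properties and with $\tilde K_0$ invertible.

A *move* replaces $n\notin\mathbb Z\mathbf e_i$ by $n+j\mathbf e_i$, with $j\in\mathbb Z$. Every $n\ne0$ is reached from a basis vector in at most $D$ moves, through points of size $O(|n|)$. Indeed, pick $i$ with $n_i\ne0$ and start from any $\mathbf e_{i'}$ with $i'\ne i$. Set the $i$-th coordinate first, and then the others.

### B.2 Brackets

Let $\mathfrak l(k)$ be the space of $w\in\mathbb R^d$ such that the real and imaginary parts of $wE_k$ lie in $\mathfrak l$. With $a=\langle v,l\rangle$, $b=\langle w,k\rangle$ and $\beta=\langle w,l\rangle$, we have
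$$[vE_k,wE_l]=\mathrm i\,(aw-bv)E_{k+l},\tag{5}$$
$$\big[wE_{-l},[vE_k,wE_l]\big]=\big(b(b+\beta)v-2a\beta w\big)E_k.\tag{6}$$

Let $\mathfrak l_1$ be the span of the features, and let $\mathfrak l_{j+1}=[\mathfrak l_1,\mathfrak l_j]$. We record for later use that
$$\mathfrak l_1\subset\mathfrak l_3.\tag{7}$$
Take $k=\omega_i$, $v\in V_i$, $l=\pm\omega_j$ and $w=v_j$ in (6), with $j\ne i$, so that $b\ne0$. If $\beta=0$, the result is $b^2vE_k$. Otherwise the results for the two signs differ by $2b\beta vE_k$. This proves (7).

**The compressible case.** Suppose that $\langle v_1,\omega_1\rangle\ne0$, after relabelling. Apply (6) with $(k,v)=(\omega_i,v_i)$ and $l=\omega_j$, $j\ne i$. It shows that every $w\in\mathfrak l(\omega_j)$ with $\langle w,\omega_j\rangle\ne0$ belongs to $\mathfrak l(\omega_i)$.

In particular $v_1\in\mathfrak l(\omega_j)$ for all $j$. Since $\langle v_1,\omega_j\rangle\ne0$, each $\mathfrak l(\omega_j)$ is spanned by vectors not orthogonal to $\omega_j$. All the spaces $\mathfrak l(\omega_j)$ are therefore equal. They contain every $V_i$, so they equal $\mathbb R^d$.

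**The incompressible case.** Suppose now that $V_j\subset\omega_j^\perp$ for all $j$. Then $\mathfrak l\subset\mathfrak g_{\rm div}$ and $u_j=v_j$. For $l=k_n$ with $n\notin\mathbb Z\mathbf e_i$, formulas (3) and (5) show that the invertible map
$$w\mapsto w\mp\frac{\langle w,\omega_i\rangle}{\langle v_i,l\rangle}\,v_i\tag{8}$$
sends $\mathfrak l(l)$ into $\mathfrak l(l\pm\omega_i)$. Hence all the spaces $\mathfrak l(k_n)$, $n\ne0$, have the same dimension $r\ge1$.

*Suppose that $r\ge2$.* Write $U_j=\mathfrak l(\omega_j)$ and take $i\ne j$. By (8), both $U_j\cap\omega_i^\perp$ and $U_i\cap\omega_j^\perp$ lie in $\mathfrak l(\omega_i+\omega_j)\cap\omega_i^\perp$. These three spaces have dimension $r-1$, because $v_j$ and its image under (8) are not orthogonal to $\omega_i$, and $v_i$ is not orthogonal to $\omega_j$. So they coincide, and $\dim(U_i\cap U_j)=r-1$.

Let $H=U_1+U_2$. Any $U_j\not\subset H$ must meet $H$ exactly in $U_1\cap U_2$. If such a $U_j$ exists, every $U_i\subset H$ also contains $U_1\cap U_2$, since $U_i\cap U_j\subset H\cap U_j$. The nonzero space $U_1\cap U_2$ would then be orthogonal to every frequency, which is impossible. Thus $H$ contains all the $U_j$, and $r+1=d$. This gives $U_j=\omega_j^\perp$.

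*Suppose that $r=1$.* Put $a_{ij}=\langle v_i,\omega_j\rangle$, and rescale $v_j$ for $j\ge2$ so that $a_{j1}=-a_{1j}$. By (5), $v_1+v_j\in\mathfrak l(\omega_1+\omega_j)$. The line $\mathfrak l(\omega_1+\omega_2+\omega_3)$ therefore contains both
$$w=(a_{32}-a_{13})(v_1+v_2)-(a_{13}+a_{23})v_3,$$
$$w'=(a_{23}-a_{12})(v_1+v_3)-(a_{12}+a_{32})v_2.$$
Expanding gives
$$0=\langle w,\omega_2\rangle\langle w',\omega_3\rangle-\langle w,\omega_3\rangle\langle w',\omega_2\rangle=a_{12}a_{13}(a_{23}+a_{32})^2.$$
The same computation applies to any two distinct indices other than $1$, so $(a_{ij})$ is antisymmetric.

Define $P$ by $P\omega_j=v_j$ for $j\le d$. It is antisymmetric. For every $i$ and every $j\le d$, we have $\langle v_i,\omega_j\rangle=-\langle P\omega_j,\omega_i\rangle=\langle P\omega_i,\omega_j\rangle$, so $v_i=P\omega_i$. The $v_i$ span $\mathbb R^d$, so $P$ is invertible. Conversely, the existence of such a $P$ gives $\mathfrak l\subset\mathfrak g_P$ and $r=1$. ∎

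## Appendix C. Proof of the uniform error bound

In the Hamiltonian case, a linear change of coordinates makes $P=J$. It preserves (3) and (4), and changes norms and covering numbers only by constants.

In the two constrained cases, let $\Omega$ be the invariant form. The map $Y\mapsto\iota_Y\Omega$ identifies fields with forms of degree $d-1$ or $1$, and $Y\in\mathfrak g$ exactly when $\iota_Y\Omega$ is closed. A *potential* of $Y$ is a form $\psi$ with $d\psi=\iota_Y\Omega$. To *cut off* $Y$ by a function $\chi$ means to take the field with potential $\chi\psi$. In the unconstrained case it means to take $\chi Y$. In all cases the result lies in $\mathfrak g$.

### C.1 Cheap maps

Numbers, indices, fields and maps may now depend on $\varepsilon\to0$, unless they are called *fixed*. A quantity is

- *moderate* if it is $O(\varepsilon^{-q})$ for some $q$;
- *slow* if it is $O(\varepsilon^{-1/q})$ for every $q\ge1$;
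- *negligible* if it is $O(\varepsilon^q)$ for every $q$.

A function or field is slow if each of its $C^r$ norms is slow. A map is *cheap on $B_R$* if, for every $q$ and all small $\varepsilon$, a network of depth at most $\varepsilon^{-1/q}$ approximates it within $\varepsilon^q$ on $B_R$. It is *cheap* if this holds for every slow $R$.

When we say that the members of a list have one of these properties, we mean that every selection $i=i(\varepsilon)$ has it. Selecting the worst index shows that the bounds are then uniform over the list.

A slow periodic function $g$ with fixed periods admits a slow $N$ for which $\sum_{|n|>N}(1+|n|)|\hat g(n)|$ is negligible. Indeed, for each $r$ this tail is at most $\varepsilon^{-1}N^{-r}$ for all $N\ge1$, once $\varepsilon\le\varepsilon_r$. Let $r(\varepsilon)\to\infty$ slowly enough, and take $N=\varepsilon^{-1/\sqrt r}$. We call this *truncation*.

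**Lemma 7 (Composition).** *Let $R\le R'$ be slow, and let $L$ and $\Lambda\ge1$ be moderate. Let $F_1,\dots,F_L$ be cheap on $B_{R'+1}$, and write $F_{j:i}=F_j\circ\dots\circ F_{i+1}$. Suppose that $F_{j:0}(B_R)\subset B_{R'}$ for all $j$, and that every $F_{j:i}$ is $\Lambda$-Lipschitz on $B_{R'+1}$. Then, for every $q$ and all small $\varepsilon$, a network of depth at most $L\varepsilon^{-1/q}$ approximates $F_{L:0}$ within $\varepsilon^q$ on $B_R$. In particular, $F_{L:0}$ is cheap on $B_R$ if $L$ is slow.*

*Proof.* Choose networks $\tilde F_i$ of depth at most $\varepsilon^{-1/q}$ within $\delta=\varepsilon^q/(L\Lambda)$ of $F_i$ on $B_{R'+1}$. For $x_0\in B_R$, put $x_i=\tilde F_i(x_{i-1})$. Then
$$x_j-F_{j:0}(x_0)=\sum_{i=1}^j\big[F_{j:i}(x_i)-F_{j:i}(F_i(x_{i-1}))\big].$$
By induction, $x_j$ and $F_j(x_{j-1})$ are within $j\Lambda\delta\le1$ of $F_{j:0}(x_0)$. Hence they stay in $B_{R'+1}$, and the final error is at most $\varepsilon^q$. ∎

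Consider a rescaling $\sigma(x)=x_0+hx$, with $x_0$ slow, $0<h\le1$ and $1/h$ moderate. Put $Y^\sigma=h\,Y\circ\sigma^{-1}$, so that $\exp(tY^\sigma)=\sigma\circ\exp(tY)\circ\sigma^{-1}$. This conjugation preserves Lipschitz constants and does not increase uniform errors.

Let $\mathcal C_\sigma$ be the set of slow fields $Y$ with the following property: for some $t_0>0$ with $1/t_0$ slow, $\exp(tY^\sigma)$ is cheap whenever $|t|\le t_0$. Write $\mathcal C=\mathcal C_{\rm id}$.

**Lemma 8 (Closure).**

*(a) Let $Y\in\mathcal C_\sigma$ and let $t$ be slow. If the maps $\exp(t'Y)$, $|t'|\le|t|$, have a common moderate Lipschitz constant, then $\exp(tY^\sigma)$ is cheap.*

*(b) The set $\mathcal C_\sigma$ is closed under multiplication by slow scalars, under brackets, and under sums with a slow number of terms.*

*(c) Let $Y$ be slow. Suppose that for each slow $R$ there is $Y'\in\mathcal C_\sigma$ with $(Y-Y')^\sigma$ uniformly negligible on $B_R$. Then $Y\in\mathcal C_\sigma$.*

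*Proof.* (a) Split $t$ into a slow number of steps of size at most $t_0$, and apply Lemma 7.

(b) Scalars are immediate. Let $Z$ be a bracket or a sum, and first let $|\tau|\le\varepsilon^\gamma$ for a fixed $\gamma>0$. Consider the map $G$ in (2). The sum of $|t|\,\|Y_i\|_{C^1}$ over its factors tends to zero, so $\sigma G\sigma^{-1}$ is cheap by (a) and Lemma 7. The error in (2) is $O(\varepsilon^{\gamma p/2})$, and $p$ is arbitrary. Hence $\exp(\tau Z^\sigma)$ is cheap.

Now let $|t|\le1/(1+\|Z\|_{C^1})$, and split it into $\lceil\varepsilon^{-1/q}\rceil$ equal steps. Lemma 7 gives error $\varepsilon^q$ with depth at most $2\varepsilon^{-2/q}$. Since $q$ is arbitrary, $Z\in\mathcal C_\sigma$.

(c) Let $|t|\le1/(1+\|Y\|_{C^1})$ and let $R$ be slow. Take $Y'$ for the radius $R+3$. For a large enough slow integer $n$, the map $\exp(tY'^\sigma/n)$ is cheap and moves points by at most $1$. By Gronwall's inequality, it differs negligibly from $\exp(tY^\sigma/n)$ on $B_{R+2}$. Apply Lemma 7 to $n$ copies of the latter map, with $R'=R+1$. ∎

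### C.2 From the alphabet to real weights

**Lemma 9.** *Every fixed element of $\mathfrak l$ belongs to $\mathcal C$.*

*Proof.* By Lemma 8(b), it suffices to treat the features $X_i$. Fix $p\ge3$. Form the external direct sum $\mathfrak n=\mathfrak l_1\oplus\dots\oplus\mathfrak l_p$, in which brackets of degree greater than $p$ are set to zero. For $\tau=1/n$, with $n$ a positive integer, define
$$\mathcal E(Z_1,\dots,Z_p)=\exp\Big(\sum_j\tau^jZ_j\Big).$$
By (1), $\mathcal E(Z')\circ\mathcal E(Z)=\mathcal E(Z\cdot Z')+O(\tau^{p+1})$, uniformly on $\mathbb R^d$ and for $Z,Z'$ in bounded sets.

The number $\sqrt2$ is badly approximable. So for each real $a$ there are integers $n_1,n_2$, of size $O(\tau^{-3})$ when $a$ is bounded, such that
$$n_1+n_2\sqrt2=\tau a+\tau^3b,\qquad|b|\le1.$$
By (7), $g_i(a)=(aX_i,0,bX_i,0,\dots)$ is an element of $\mathfrak n$. The maps $\mathcal E(g_i(a)^{\pm1})=\exp(\pm(n_1+n_2\sqrt2)X_i)$ are exactly networks, of depth $O(n^3)$.

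Lemma 6 writes $(tX_i,0,\dots,0)$, for $|t|\le1$, as a product of boundedly many such elements. Thus a network of depth $O(n^3)$ is uniformly within $O(n^{-p-1})$ of $\exp(tX_i/n)$. Its $n$-th power has depth $O(n^4)$ and is uniformly within $O(n^{-p})$ of $\exp(tX_i)$. Since $p$ is arbitrary, $\exp(tX_i)$ is cheap. ∎

### C.3 High harmonics

We say that a complex field lies in $\mathcal C$ if its real and imaginary parts do.

**Lemma 10.** *If $n\in\mathbb Z^D\setminus\{0\}$ and $w\in\mathfrak g(k_n)$ are slow, then $wE_{k_n}\in\mathcal C$.*

*Proof.* For $n=\mathbf e_i$ this follows from Proposition 2 and Lemmas 8 and 9. By Section B.1, it suffices to show that the claim survives one move. Let the move go from $l=k_n$ to $l+j\omega$, where $\omega=\omega_i$, $n\notin\mathbb Z\mathbf e_i$, and $j\ne0$ is slow.

Put $u=u_i\in\mathfrak g(\omega)$ and $\lambda=j/\langle u,l\rangle$, which is slow by (3). The linear map $Tw=w-\lambda\langle w,\omega\rangle u$ and its inverse are slow. In each of the three geometries, $T$ maps $\mathfrak g(l)$ onto $\mathfrak g(l+j\omega)$.

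Consider the shears
$$S_\theta(x)=x+\lambda u\sin\psi,\qquad\psi=\langle\omega,x\rangle+\theta.$$
They and their inverses are cheap by Lemma 8(a). For $Y\in\mathcal C$, the identity $\exp(tS_\theta^*Y)=S_\theta^{-1}\circ\exp(tY)\circ S_\theta$ and Lemma 7 give $S_\theta^*Y\in\mathcal C$. Hence, for slow $w\in\mathfrak g(l)$, the set $\mathcal C$ contains
$$S_\theta^*(wE_l)=\big(w-\lambda\langle w,\omega\rangle u\cos\psi\big)\,e^{\mathrm ij\sin\psi}E_l.$$
The $j$-th Fourier coefficient of $e^{\mathrm ij\sin\psi}$ is the Bessel value $\mathcal J_j(j)$. Integration by parts shows that $\cos\psi\,e^{\mathrm ij\sin\psi}$ has the same $j$-th coefficient. Therefore
$$\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm ij\theta}S_\theta^*(wE_l)\,d\theta=\mathcal J_j(j)\,(Tw)E_{l+j\omega}.$$
We have $\mathcal J_j(j)\ge c|j|^{-1/3}$, since these values are positive and asymptotic to a multiple of $|j|^{-1/3}$ (Watson, 1944, §8.2).

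The integrand is slow in $\theta$, uniformly in $x$. By truncation, the integral differs negligibly from an average over a slow number of equally spaced values of $\theta$. Lemma 8(b,c) gives $(Tw)E_{l+j\omega}\in\mathcal C$. ∎

### C.4 Smooth fields

The next step is where the extra frequency is used.

**Proposition 11.** *Every slow field $Y\in\mathfrak g$ belongs to $\mathcal C$.*

*Proof.* Let $R\ge1$ be slow. Cut off $Y$ outside $B_R$, using in the constrained cases the potential given by the Poincaré homotopy formula. Then subtract a translate of the result that is supported outside $B_R$. We obtain a slow $Y'\in\mathfrak g$, supported in $B_{CR}$, with $Y'=Y$ on $B_R$ and $\int Y'=0$.

The map $Wx=(\langle\omega_j,x\rangle)_{j\le d+1}$ is an isomorphism from $\mathbb R^d$ onto $\nu^\perp$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. For $0<\kappa\le1$, define on $\mathbb R^{d+1}$
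$$G(Wx+z\nu)=Y'(x)\chi(z/\kappa),\qquad G^{\rm per}(y)=\sum_{m\in\mathbb Z^{d+1}}G(y+2\pi m).$$
If $x\in B_R$ and $G(Wx+2\pi m)\ne0$, then $|m|\le CR$ and $2\pi|\langle\nu,m\rangle|<\kappa$. By (4), the choice $\kappa=cR^{-D-1}$ with $c$ small forces $m=0$. Then $G^{\rm per}$ is slow, and $G^{\rm per}(Wx)=Y(x)$ on $B_R$.

The Fourier coefficient of $G^{\rm per}$ at $n\in\mathbb Z^{d+1}\subset\mathbb Z^D$ is a scalar multiple of $\int Y'E_{-k_n}$. It vanishes for $n=0$, and otherwise lies in the complexification of $\mathfrak g(k_n)$. By truncation, $Y$ differs negligibly on $B_R$ from a sum of a slow number of the fields in Lemma 10. Lemma 8(b,c) concludes. ∎

### C.5 Small scales

Proposition 11 is invariant under slow translations, and it is the only property of the alphabet used below. We may therefore take $x_0=0$ in the proofs of this section. Put $T=\log(1/h)=O(\log(1/\varepsilon))$.

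**Lemma 12 (Thin slabs).** *Let $\xi$ and $v\in\mathfrak g(\xi)\cap\xi^\perp$ be unit vectors. Let $b$ be a slow function supported in a fixed interval $[-a,a]$. Then the shear*
$$x\mapsto x+b\big(\langle\xi,x-x_0\rangle/h\big)\,v$$
*is cheap. In particular, $b(\langle\xi,\cdot\rangle)v\in\mathcal C_\sigma$.*

*Proof.* Write $y=\langle\xi,x\rangle$ and $z=\langle v,x\rangle$. The remaining orthogonal coordinates will not move. Fix a smooth function $U$ with $U(y)=y$ on $[-a,a]$, with $0\le U'\le1$, and with $U'$ compactly supported. The field
$$Z=U(y)\,\xi-U'(y)\,z\,v$$
is divergence-free. In the Hamiltonian case $v=\pm J\xi$, and $Z$ has Hamiltonian $\mp U(y)z$. So $Z\in\mathfrak g$ in all cases.

If $\phi_t$ is the flow of $U$ on the line, the flow of $Z$ is
$$g_t(y,z)=\big(\phi_t(y),\,z/\phi_t'(y)\big).$$
We have $\phi_T(y)=y/h$ for $|y|\le ah$, and $|\phi_T(y)|>a$ otherwise. The shear $S(y,z)=(y,z+hb(y))$ is cheap by Proposition 11 and Lemma 8(a). Moreover,
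$$g_{-T}\circ S\circ g_T\,(y,z)=\big(y,\ z+h\,b(\phi_T(y))\,\phi_T'(y)\big)=\big(y,\ z+b(y/h)\big).$$

We apply Lemma 7 to $n$ steps $g_{T/n}$, followed by $S$, followed by $n$ steps $g_{-T/n}$. For $0\le t\le T$ we have $\phi_t'\ge1$, so $g_t$ does not increase $|z|$, and it increases $|y|$ by at most $CT$. The return path is the forward path of the final point, traversed backwards. Hence all paths from a slow ball $B_R$ stay in a slow ball $B_{R'}$, independent of $n$.

For $|t|\le T$ we have $h\le\phi_t'\le1/h$ and $|\phi_t''|\le Ch^{-3}$. So $g_t$ has a moderate Lipschitz constant on every slow ball. The partial compositions have the form $g_{\pm t}$ or $g_{-t'}\circ S\circ g_t$ with $t,t'\in[0,T]$. They too have moderate Lipschitz constants on $B_{R'+1}$, since $S\circ g_t$ maps this ball into a slow ball.

Finally, cut off $Z$ outside $B_{R'+2}$ to obtain a slow field in $\mathfrak g$. For a large enough slow $n$, its flows at times $\pm T/n$ are cheap and agree with $g_{\pm T/n}$ on $B_{R'+1}$. All hypotheses of Lemma 7 hold. ∎

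**Proposition 13 (Small balls).** *Every slow field $Y\in\mathfrak g$ supported in $B_1$ belongs to $\mathcal C_\sigma$.*

*Proof.* Suppose first that $\mathfrak g=\mathfrak g_{\rm all}$. Let $Z$ be a fixed compactly supported field equal to $x$ on $B_2$, and let $g=\exp(TZ)$. The maps $g^{\pm1}$ have moderate Lipschitz constants and are cheap by Lemma 8(a). Since $g(x)=x/h$ on $B_h$, we have $\exp(tY^\sigma)=g^{-1}\circ\exp(tY)\circ g$. Lemma 7 concludes. The constrained cases take three steps.

*Step 1: a localized translation.* Choose inductively a fixed basis of unit vectors $\xi_1,\dots,\xi_d$, and unit vectors $w_j\in\mathfrak g(\xi_j)$, with $\langle w_j,\xi_{j+1}\rangle\ne0$. Fix $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-5,5]$, and set
$$\Gamma_1=\chi(\langle\xi_1,x\rangle)w_1,\qquad\Gamma_{j}=\big[\Gamma_{j-1},\ \chi(\langle\xi_j,x\rangle)\langle\xi_j,x\rangle w_j\big].$$
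These fields lie in $\mathcal C_\sigma$ by Lemmas 12 and 8(b). On $B_5$, the field $\Gamma_j$ is a nonzero constant multiple of $w_j$. The support of $\Gamma_d$ lies in an intersection of $d$ independent slabs, so it is compact. A multiple $\Gamma$ of $\Gamma_d$ therefore equals a constant vector $a$ on $B_5$, with $|a|=3$.

*Step 2: the field together with a copy.* Put $Y_a=Y(\cdot-a)$ and $Z=\int_0^1Y(\cdot-ta)\,dt$. The field $Z$ is slow, lies in $\mathfrak g$ and is supported in $B_4$. Hence
$$[\Gamma,Z]=(\nabla Z)a=Y-Y_a.$$
Expand $Z$ in a Fourier series on a fixed cube containing $\operatorname{supp}\Gamma$ in its interior. Its mean vanishes because it is divergence-free and compactly supported. Its coefficient at a frequency $k\ne0$ lies in the complexification of $\mathfrak g(k)$.

Truncate the series. Multiply each real term by a fixed compactly supported function of $\langle k,x\rangle/|k|$ that equals $1$ on the cube. Each term is now a field covered by Lemma 12. Their sum $\tilde Z$ lies in $\mathcal C_\sigma$, and $\tilde Z-Z$ is negligible in $C^1$ on the cube. Thus $[\Gamma,\tilde Z]-[\Gamma,Z]$ is negligible on all of $\mathbb R^d$. Lemma 8 gives $Y-Y_a\in\mathcal C_\sigma$.

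*Step 3: removing the copy.* Let $R$ be slow. Put $\xi=a/3$, and take a unit vector $v\in\mathfrak g(\xi)$. Fix $\beta\in C_c^\infty(1,5)$ equal to $1$ on $[2,4]$. By Lemma 12, the shear
$$S(x)=x+(R+2)\,\beta(\langle\xi,x\rangle/h)\,v$$
and its inverse are cheap. This shear fixes the support of $Y^\sigma$ pointwise and carries the support of $Y_a^\sigma$ outside $B_R$. The two supports are disjoint, so
$$S\circ\exp\big(t(Y-Y_a)^\sigma\big)\circ S^{-1}=\exp(tY^\sigma)\quad\text{on }B_R.$$
For $|t|\le1/(1+\|Y-Y_a\|_{C^1})$, the left side is cheap by Lemmas 8(a) and 7. This range of $t$ does not depend on $R$, so $Y\in\mathcal C_\sigma$. ∎

**Corollary 14.** *Let $(Y_t)_{t\in[0,1]}$ be a path in $\mathfrak g$ that is bounded in every $C^r$, uniformly in $\varepsilon$. Suppose that $\sigma=\mathrm{id}$, or that all $Y_t$ are supported in $B_1$. Then the time-one flow of $(Y_t^\sigma)$ is cheap.*

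*Proof.* Split $[0,1]$ into $n=\lceil\varepsilon^{-1/q}\rceil$ intervals. On each, the Magnus expansion approximates the flow within $O(n^{-p-1})$ by a map $\exp(Z^\sigma)$. Brackets preserve $\mathfrak g$ and supports. So this map is cheap by Proposition 11 or 13 and Lemma 8(a). As $p$ is arbitrary, the flow over each interval is cheap. Lemma 7 gives error $\varepsilon^q$ with depth at most $2\varepsilon^{-2/q}$, and $q$ is arbitrary. ∎

### C.6 Multiscale fragmentation

Let $\varphi\in\mathcal F^s_M(\mathfrak g)$ be generated by $(f_t)$. Both $f$ and $Q$ may depend on $\varepsilon$, so the bound obtained will be uniform over them.

Put $h_j=2^{-j}$. Call a path of fields *$j$-regular* if
$$\|\nabla^rY_t\|_\infty\le C_rh_j^{1-r}\tag{9}$$
for all $r\ge0$, with constants independent of $j$, $f$ and $Q$. Suppose that a path satisfies (9) for $r\ge1$. Rescaling by $h_j$ and applying Gronwall's inequality shows that its flow and inverse flow also satisfy (9) for $r\ge1$. Pulling back by such a flow therefore preserves $j$-regularity.

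We will use the following identity twice. If $\alpha_t$ and $\beta_t$ are the flows of $Y_t$ and $Y_t+Z_t$, then
$$\alpha_t^{-1}\circ\beta_t\ \text{ is the flow of }\ \alpha_t^*Z_t.\tag{10}$$

*Splitting into scales.* Fix a real Schwartz function whose Fourier transform is compactly supported and equal to $1$ near $0$. Let $f^j_t\in\mathfrak g$ be the convolution of $f_t$ with its normalized dilate at scale $h_j$, and let $\varphi_t^j$ be the flow of $f^j$.

We have $\|f_t-f_t^j\|_\infty\le Ch_j^s$. Since $f_t$ is Lipschitz, $f^j$ satisfies (9) for $r\ge1$. Gronwall's inequality gives $\|\varphi-\varphi_1^j\|_\infty\le Ch_j^s$. Choose $j_1$ with $h_{j_1}\asymp\varepsilon^{1/s}$ so that this error is at most $\varepsilon/2$.

The difference $\Delta_t^j=f_t^{j+1}-f_t^j$ is $O(h_j)$ and has spectrum in an annulus of radius comparable to $1/h_j$. By Bernstein's inequalities, it is $j$-regular. In the constrained cases, apply the inverse Hodge Laplacian and the codifferential to the closed form $\iota_{\Delta^j_t}\Omega$. This gives a potential whose derivatives of order $r$ are $O(h_j^{2-r})$.

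By (10), $\gamma^j=(\varphi_1^j)^{-1}\circ\varphi_1^{j+1}$ is the time-one flow of the $j$-regular path $Z_t^j=(\varphi_t^j)^*\Delta_t^j$. In the constrained cases $\varphi_t^j$ preserves $\Omega$. So the pulled-back potential is a potential of $Z_t^j$, with the same bounds. For a fixed $j_0$, chosen below,
$$\varphi_1^{j_1}=\varphi_1^{j_0}\circ\gamma^{j_0}\circ\dots\circ\gamma^{j_1-1}.\tag{11}$$
The map $\varphi_1^{j_0}$ is cheap by Corollary 14.

*Splitting in space.* Cut off $Z^j_t$ by a smooth partition of unity $\chi(x/h_j-m)$, $m\in\mathbb Z^d$, with $\chi$ compactly supported. The pieces lie in $\mathfrak g$, are $j$-regular, and are supported in balls of radius $Ch_j$ with bounded overlap.

In (11) the finest scales act first. While a point of $Q$ is transported by $\gamma^j$, it therefore stays within $C\sum_{i\ge j}h_i\le2Ch_j$ of $Q$. Keep only the pieces whose balls meet this neighborhood. This does not change (11) on $Q$. The number of pieces kept at level $j$ is at most $C\mathcal N(Q,h_j)\le C\mathcal N(Q,\varepsilon^{1/s})$.

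Enumerate these pieces as $Z^{j,1},Z^{j,2},\dots$, and let $\beta_t^{j,i}$ be the flow of the sum of the first $i$ of them. By bounded overlap, all these partial sums are $j$-regular. By (10), the map
$$\alpha^{j,i}=(\beta_1^{j,i-1})^{-1}\circ\beta_1^{j,i}$$
is the time-one flow of a $j$-regular path in $\mathfrak g$. This path is supported in a ball of radius $C_1h_j$, because $\beta_t^{j,i-1}$ moves points by $O(h_j)$.

Choose $j_0$ with $C_1h_{j_0}\le1$. Corollary 14 with $h=C_1h_j$ shows that the maps $\alpha^{j,i}$ are cheap.

*Assembling the network.* On $Q$, the map (11) is now a composition of at most $Cj_1\mathcal N(Q,\varepsilon^{1/s})$ cheap maps. Any block of consecutive factors telescopes into $O(j_1)$ maps of the form $\varphi_1^{j_0}$ or $(\beta_1^{j,i})^{\pm1}$, with at most two of the latter per level. Its Lipschitz constant is at most $C^{j_1}$, which is moderate, and it moves points by at most a constant.

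Since $j_1=O(\log(1/\varepsilon))$, Lemma 7 gives a network of depth at most $\varepsilon^{-\eta}\mathcal N(Q,\varepsilon^{1/s})$ within $\varepsilon/2$ of (11) on $Q$, for all small $\varepsilon$. This proves the upper bound.

### C.7 Lower bound

We use the classical entropy argument. Fix a smooth $Y\in\mathfrak g$ that is supported in $B_1$ and equals a constant unit vector near $0$. Let $x_1,\dots,x_n$ be a maximal $3h$-separated subset of $Q$, with $h\le1$. For $c$ small, the fields
$$f_\theta(x)=c\,h^s\sum_{i=1}^n\theta_i\,Y\big((x-x_i)/h\big),\qquad\theta\in\{0,1\}^n,\tag{12}$$
have $C^s$ norm at most $M$. The flow of $f_\theta$ moves $x_i$ by exactly $ch^s\theta_i$.

Choose $h$ so that $ch^s=3\varepsilon$. Distinct $\theta$ then require distinct networks, so $(|\mathcal A|+1)^{L(Q,\varepsilon)}\ge2^n$. Finally, $n\ge\mathcal N(Q,3h)\ge c'\mathcal N(Q,\varepsilon^{1/s})$. This completes the proof of Theorem 3. ∎

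## Appendix D. Application of the bound to learning

**Proof of Corollary 4.** Put $\varepsilon=N^{-1/(2s+k)}$. Let $\mathcal H$ be the set of networks of depth at most $L(Q,\varepsilon)$ that are bounded by $R+M+1$ on $Q$. It contains a network within $\varepsilon$ of $\varphi$ on $Q$, and $\log|\mathcal H|\le C\varepsilon^{-k/s-\eta}$.

For $F\in\mathcal H$, the excess loss $|y-F(x)|^2-|y-\varphi(x)|^2$ has mean $\|F-\varphi\|_{L^2(\rho)}^2$. It satisfies Bernstein's moment condition with a variance parameter proportional to this mean. Bernstein's inequality and a union bound give the usual estimate
$$\mathbb E\|\hat F-\varphi\|_{L^2(\rho)}^2\le C\Big(\varepsilon^2+\frac{1+\log|\mathcal H|}N\Big),$$
which is the upper bound.

For the lower bound, use the flows of (12) with $n\asymp h^{-d}$ balls contained in $Q$. Changing one $\theta_i$ changes the flow only on the $i$-th ball, by $\asymp h^{2s+d}$ in squared $L^2$ norm. Take $h=N^{-1/(2s+d)}$. Assouad's lemma (Tsybakov, 2009, Chapter 2) then bounds the minimax risk below by $ch^{2s}$. ∎

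**Proof of Corollary 5.** Put $\varepsilon=1/N$. Let $\xi_1,\dots,\xi_d$ be the columns of a Haar-random orthogonal matrix, taken among those commuting with $J$ in the Hamiltonian case. Each column is uniform on the sphere. By a union bound, some choice makes the $x_i$ $3h$-separated in every coordinate, and likewise the $y_i$, with $h=cN^{-\kappa-2}$. For each $a$ there is $a'\ne a$ with $\xi_a\in\mathfrak g(\xi_{a'})$.

For $a=1,\dots,d$, replace the $a$-th coordinate of each $x_i$ by that of $y_i$. At stage $a$, the $a'$-th coordinates of the current points are either all those of the $x_i$ or all those of the $y_i$. So the replacement is achieved by $N$ shears from Lemma 12, in direction $\xi_a$, on disjoint slabs of half-width $h$.

Any block of consecutive factors among these $dN$ shears has Lipschitz constant $O(h^{-d})$ and moves points by $O(1)$. Lemma 7 gives the upper bound. If $q>\kappa$ and $N$ is large, the $N!$ orderings of the $y_i$ require distinct networks, which gives the lower bound. ∎
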